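# Performance guarantees for the achievable region approach to single-station queueing networks with changeover times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of holding costs in an $n$-class queueing network with Bernoulli feedback, attended by one nonidling server who incurs changeover times. Bertsimas and Niño-Mora bounded the cost of dynamic policies by a nonconvex program, with no guarantee of accuracy. We give a convex program of polynomial size that has such a guarantee. Throughout, a service is assumed not to increase a job's expected cost rate; this covers mean sojourn time and mean workload. Our results are: (1) new convex constraints that hold under dynamic policies; (2) for feedforward networks with sequence-independent changeovers and no class load above $1/2$, a policy whose cost is at most an absolute constant times $\underline Z+nc_{\max}$, where $\underline Z$ is the bound and $c_{\max}$ the largest cost rate, whatever the size, depth and total load of the network; (3) an extension to arbitrary routing, class loads and changeovers of positive mean, with an explicit loss in the factor; (4) instances on which the new bound exceeds the earlier one by a factor of order $n$; (5) a proof that for sequence-dependent changeovers no polynomial-time bound has a guarantee of this form with factor $n^{1/3-\eta}$, unless NP $\subseteq$ ZPP.

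## 1 Introduction

We consider a multiclass queueing network (MQNET) in which a single server loses time whenever it changes class. The aim is to minimize long-run average holding cost. Without changeover times, the index rule of Klimov (1974) is optimal. With them, the server must form batches, and it must coordinate the batches of successive classes so that a job does not wait for a new batch at every step of its route.

Bertsimas and Niño-Mora (1998), henceforth BN, approached this problem by relaxing the region of achievable performance. Their Theorem 9 gives a lower bound $\underline Z_{nonconvex}$ for dynamic nonidling policies. Their Theorem 10 gives a linear relaxation of it, and two convex bounds for static policies. The accuracy of the latter three bounds was examined numerically, on systems without feedback.

Other studies restrict the policies or the regime. For systems without feedback, Boxma, Levy and Weststrate (1991) and Bertsimas and Xu (1993) obtain visit frequencies for static policies. Lan and Olsen (2006) derive a fluid bound that is valid for the stochastic system under local or static scheduling, and is an approximation under dynamic scheduling. Hu, Dong and Perry (2020) prove asymptotic optimality for a given polling table as changeover times grow. For systems with feedback, Sidi, Levy and Fuhrmann (1992) analyze cyclic service, and Duenyas, Gupta and Olsen (1998) give structural results and a heuristic for tandem lines with costs that increase along the line. We know of no earlier bound for networks with changeover times whose proved accuracy is uniform in the load and in the length of the routes.

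We present a convex program whose value $\underline Z$ and the optimal cost $Z^*$ satisfy

$$\underline Z\le Z^*\le C\,\frac{\theta(\theta+\kappa)}{\delta^{3}}\,\big(\underline Z+nc_{\max}\big),$$

provided that service does not increase expected cost rates. Here $C$ is an absolute constant and $\delta$ is one minus the largest load of a single class. The parameter $\kappa$ measures backward routing and equals 1 in feedforward networks. The parameter $\theta$ measures sequence dependence and equals 1 when a changeover depends only on its destination. The additive term is at most one job per class, priced at the largest cost rate, and does not grow with the load or the changeover times.

Several ingredients are classical. We use work decomposition, as in Boxma (1989) and Section 5 of BN, and the adaptive greedy algorithm of Klimov (1974) and Bertsimas and Niño-Mora (1996). Nested power-of-two periods come from lot sizing (Roundy (1985); Federgruen, Queyranne and Zheng (1992)), and priority to shorter periods from real-time scheduling (Liu and Layland (1973)). The new ingredients are a constraint that charges each job for the *longest* intervisit time on its route, and a policy that shares changeovers along routes while keeping the benefit of Klimov's priorities.

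Section 2 describes the model. Sections 3 and 4 derive the constraints. Section 5 states the main theorem and compares it with the bound of BN. Section 6 constructs the policy and Section 7 analyzes it. Section 8 proves the hardness result, and Section 9 concludes.

## 2 The model

The classes are $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. External $j$-jobs arrive in a Poisson stream of rate $\alpha_j$, and $\alpha=\sum_j\alpha_j$. Class $j$ services have mean $\beta_j>0$ and finite second moment $\beta_j^{(2)}$, and $r_j=\beta^{(2)}_j/2\beta_j$. A served $i$-job becomes a $j$-job with probability $p_{ij}$, and $I-P$ is invertible. A changeover from $i$ to $j\ne i$ has mean $s_{ij}>0$ and finite second moment $s^{(2)}_{ij}$. All these primitives are independent.

Let $\lambda_j>0$ be the total arrival rate to class $j$. Put $\rho_j=\lambda_j\beta_j$ and $\varepsilon=1-\sum_j\rho_j$, and assume $\varepsilon>0$. We write $X_0,X_1,\dots$ for the route of a typical job, with class $0$ standing for the exit.

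A $j$-job costs $c_j>0$ per unit time. We assume throughout that

$$h=(I-P)c\ge0, \tag{1}$$

and set $c_0=h_0=0$. Thus $c_j$ is the expected sum of $h$ along a route that starts at $j$. Condition (1) holds for $c_j\equiv1$, and also when $c_j$ is the mean remaining work of a $j$-job.

A policy is *admissible* if it is nonanticipative, nonpreemptive, nonidling and stable. It may use the whole history and independent randomization. *Nonidling* means that the server is always serving or changing over. *Stable* means that $\limsup_H H^{-1}E\int_0^H|L(t)|\,dt<\infty$, where $L(t)$ is the vector of numbers in the system. The initial number of jobs and the residual length of the initial activity have finite means. This class contains the steady-state dynamic nonidling policies of BN.

**The performance optimization problem.** The cost of a policy is $Z(\pi)=\limsup_H H^{-1}E\int_0^Hc'L(t)\,dt$, and $Z^*$ is its infimum over admissible policies.

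A *performance pair* $(x,y)$ of $\pi$ is a limit, along some sequence $H\to\infty$, of the time averages $x_j$ of $EL_j$ and the expected numbers $y_{ij}$ of $i\to j$ changeovers per unit time. Every admissible policy has a pair with $c'x\le Z(\pi)$. Time averages in Sections 3 and 4 are taken along this sequence.

Two facts dispose of boundary terms. First, $E|L(H)|=o(H)$. Indeed, the expected number of service completions in an interval of length $u$ is $O(1+u)$, so a value of order $H$ would make $\int_0^{2H}E|L|$ of order $H^2$. Second, the longest activity begun in $(0,H]$ has mean $O(\sqrt H)$, since the squared lengths have expected sum $O(H)$. It follows that class $j$ is served a fraction $\rho_j$ of the time, and that the server flow constraints of BN hold:

$$y_j:=\sum_{i\ne j}y_{ij}=\sum_{i\ne j}y_{ji},\qquad \sum_{i\ne j}s_{ij}y_{ij}=\varepsilon. \tag{2}$$

**Three parameters.** Let $\delta=1-\max_j\rho_j$.

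For each $j$, fix a *nominal setup* distribution, with finite moments $\bar s_j,\bar s^{(2)}_j$, that stochastically dominates every changeover into $j$. Let $\theta\ge1$ satisfy

$$\bar s_j\le\theta s_{ij},\qquad \bar s^{(2)}_j\le\theta s^{(2)}_{ij}\qquad (i\ne j). \tag{3}$$

A finite $\theta$ always exists. For sequence-independent changeovers we take $\theta=1$.

Finally, number the classes in any way, and call a transition $i\to j$ *backward* if $1\le j\le i$. Let $\kappa$ be the least $m\ge1$ with the following property: from any starting class $i$, the expected cost rate just after the $m$th backward transition, counted as zero if there is none, is at most $c_i/4$. A feedforward network in topological order has $\kappa=1$. For unit costs, Markov's inequality gives $\kappa\le1+4B$, where $B$ is the largest mean number of backward transitions.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

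## 3 Route constraints

For $S\subseteq\mathcal N$, let $Y_S$ be the first class of the route that lies outside $S$, and define

$$\Phi(S)=\alpha E\,c_{Y_S}=\alpha E\sum_k h_{X_k}\mathbf 1\{X_l\notin S\text{ for some }l\le k\}.$$

By (1), $\Phi$ is nonincreasing and $\Phi(S\cap S')\le\Phi(S)+\Phi(S')$. Also $\Phi(\mathcal N)=0$. For a positive vector $T$, let

$$J(T)=\int_0^\infty\Phi(\{j:T_j\le t\})\,dt=\alpha E\sum_{k:X_k\ne0}h_{X_k}\max_{l\le k}T_{X_l}.$$

The second form shows that $J$ is convex, nondecreasing and positively homogeneous. If $T_{i_1}\ge\dots\ge T_{i_n}$ and $\Delta_p=\Phi(\mathcal N\setminus\{i_1,\dots,i_p\})-\Phi(\mathcal N\setminus\{i_1,\dots,i_{p-1}\})$, then

$$\Phi(\{j:T_j\le t\})=\sum_p\Delta_p\mathbf 1\{T_{i_p}>t\},\qquad J(T)=\sum_p\Delta_pT_{i_p}. \tag{4}$$

Hence $J$ and a subgradient are obtained by solving $n$ linear systems. We write $1/y$ for $(1/y_j)_{j\in\mathcal N}$.

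**Theorem 1 (Route constraint)** *Every performance pair of an admissible policy has $y_j>0$ for all $j$, and*

$$c'x\ \ge\ \frac{\delta^2}{96}\,J(1/y)-\frac1{8\delta}\sum_jc_j. \tag{5}$$

**Proof**

Take any positive $\hat y_j\ge y_j$, and let $t_j$ be the power of two in $(\delta/12\hat y_j,\ \delta/6\hat y_j]$. Say that a job has a *record* at $i$ if $i$ is the first class of its route in $\{j:t_j\ge t_i\}$. Such jobs arrive in a Poisson stream, of rate $a_i$ say. For every $t$, the first class of a route with $t_j>t$ is a record. Therefore

$$J\big((t_j)_j\big)\le\sum_ic_ia_it_i .$$

Call a job with a record at $i$ *prompt* if its first class $i$ service begins within time $t_i$ of its arrival, and *late* otherwise. Divide time into cells of length $t_i$. A visit to $i$ of length $u$ can give their first class $i$ service to prompt jobs from at most $u/t_i+3$ cells. So the expected fraction of cells in which a prompt job arrives is at most

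$$\rho_i+3y_it_i\le1-\delta/2 .$$

The number $N$ of these record jobs arriving in a cell is Poisson with mean $\mu=a_it_i$. We have $N\le\mu+(N-\mu)^+$ and $E(N-\mu)^+\le\sqrt\mu/2$. However the policy selects the cells, the mean number of late jobs per cell is thus at least

$$\frac{\delta\mu}{2}-\frac{\sqrt\mu}{2}\ \ge\ \frac{\delta\mu}{4}-\frac1{4\delta}.$$

Now fix a power of two $t$. Consider a job of age in $(t/2,t]$ that has begun no service in $\{j:t_j\ge t\}$. By (1) and nonanticipativity, its cost rate is at least the conditional expectation of $c$ at its first class in that set. A job that is late for a record $i$ with $t_i=t$ is in this situation at all these ages.

The age ranges for different $t$ are disjoint and have length $t/2$. Summing over them gives

$$c'x\ge\frac12\sum_ic_i\Big(\frac{\delta a_it_i}{4}-\frac1{4\delta}\Big)\ge\frac{\delta^2}{96}J(1/\hat y)-\frac1{8\delta}\sum_jc_j .$$

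Since $J(1/\hat y)\ge\Phi(\mathcal N\setminus\{j\})/\hat y_j$ and $\Phi(\mathcal N\setminus\{j\})>0$, no $y_j$ can vanish. Take $\hat y=y$. ■

**Remark:** In a tandem line with unit costs and equal periods $T$, we have $J=\alpha T$. Charging each class separately would give $n\alpha T$, which is not a lower bound up to a constant, because one batch can be carried along the whole line.

## 4 Work decomposition constraints

The *fresh $S$-work* $G_S$ of a job is the service it receives before its route is first outside $S$. Let $V^S_j$ be its mean for a job starting in class $j$. Thus $V_j^S=\beta_j+\sum_{i\in S}p_{ji}V_i^S$ on $S$ and, unlike in BN, $V_j^S=0$ outside $S$. Let $\rho_i^S$ be the load of fresh $S$-work in class $i$, and put

$$\sigma(S)=\alpha EG_S,\qquad M(S)=\tfrac12\alpha EG_S^2=\sum_{i\in S}\rho^S_i\,(r_i+V^S_i-\beta_i).$$

Define the convex function

$$R_S(y)=M(S)+\frac12\sum_{i\ne j}s^{(2)}_{ij}y_{ij}+\sum_{i\in S}(\rho_i-\rho^S_i)r_i+\sum_{i\notin S}\max\Big\{\rho_ir_i,\frac{\rho_i^2}{2y_i}\Big\}.$$

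The terms $\rho_i^2/2y_i$ account for work that accumulates during entire visits to other classes. A dynamic policy can reduce this work by ending a visit when a job arrives. The next theorem shows that it saves at most half a job per class in this way.

**Theorem 2 (Dynamic workload bounds)** *For every performance pair of an admissible policy and every $S\subseteq\mathcal N$,*

$$\sum_{j\in S}V^S_j\Big(x_j+\frac12\Big)\ \ge\ \frac{\sigma(S)}{1-\sigma(S)}\,R_S(y). \tag{6}$$

**Proof**

Drop $S$ from $G,V,\sigma,M$, and assume $\sigma>0$. Let $W(t)$ be the remaining fresh work of the jobs that arrived after time 0, and let $I(t)$ indicate that such work is in service. Write $\langle\cdot\rangle$ for the time average of an expectation.

While a job is in service, its remaining fresh work integrates to $G^2/2$. Hence $\langle W\rangle\le\sum_jV_jx_j+M$ in the limit. Also $EW(H)=o(H)$.

Let $f(w)=\int_0^w(z\wedge K)\,dz$. The compensation formula for $f(W)$, together with $Ef(W(H))=o(H)$, gives

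$$(1-\sigma)\langle W\wedge K\rangle=\langle m_K(W)\rangle+\langle(1-I)(W\wedge K)\rangle+o(1), \tag{7}$$

where $m_K(w)=\alpha E[f(w+G)-f(w)-Gf'(w)]\ge0$. For $w\le K/2$ we have $m_K(w)\ge\frac\alpha2E[G^2;G\le K/2]$. By Markov's inequality, the first term on the right is therefore at least $M$ as $H\to\infty$ and then $K\to\infty$. We bound the second term in the same limit.

During a changeover or a service that is not fresh, $W$ is at least the fresh work that has arrived since the activity began. By monotone convergence, an activity of length $D$ contributes at least $\sigma ED^2/2$. The changeovers thus contribute $\frac\sigma2\sum s^{(2)}_{ij}y_{ij}$, and class $i$ contributes $\sigma(\rho_i-\rho_i^S)r_i$.

For $i\notin S$ there is a second estimate. During a visit to $i$, let $\widehat W$ be the sum of $V_{X_0}$ over the external arrivals since the visit began. No fresh work of these jobs has been served. For fixed $b>0$, the conditional mean of $W\wedge K$ given the observed history is at least $(\widehat W\wedge b)-o(1)$ as $K\to\infty$. The error is uniform, because a bounded number of jobs suffices to account for $\widehat W\wedge b$.

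Let $\bar V=\max_jV_j$. The quantity $\frac12((b-\widehat W)^+)^2$ falls by at most $b^2/2$ in a visit. At a class $j$ arrival it falls by at least $V_j((b-\widehat W)^+-\bar V/2)$. With $B_i$ the indicator of serving class $i$, compensation gives

$$\sigma\big\langle B_i\big((b-\widehat W)^+-\bar V/2\big)\big\rangle\le y_ib^2/2 .$$

Choosing $b=\sigma\rho_i/y_i$, we obtain

$$\langle B_i(\widehat W\wedge b)\rangle\ge\frac{\sigma\rho_i^2}{2y_i}-\frac{\rho_i\bar V}2 .$$

Use the better estimate for each $i\notin S$. Since $\sum_{i\notin S}\rho_i\le1-\sigma$, (7) yields

$$(1-\sigma)\Big(\sum_jV_jx_j+M\Big)\ge M+\sigma\big(R_S(y)-M\big)-(1-\sigma)\frac{\bar V}2 .$$

This implies (6). ■

### 4.1 A chain of $n$ constraints

We need (6) only for the sets produced by the adaptive greedy algorithm. Put $S_0=\mathcal N$. For $k=0,\dots,n-1$, let

$$\nu_k=\min_{j\in S_k}\frac{c_j-\sum_{m<k}\nu_mV_j^{S_m}}{V_j^{S_k}}\ \ge0,$$

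let $j_k$ attain the minimum, and set $S_{k+1}=S_k\setminus\{j_k\}$. The Klimov index of $j_k$ is $g_k=\nu_0+\dots+\nu_k$. Put $u_k=1-\sigma(S_k)$, so that $\varepsilon=u_0\le\dots\le u_n=1$.

**Proposition 1**

(a) $c_j=\sum_k\nu_kV_j^{S_k}$.

(b) $\Phi(S_{k+1})-\Phi(S_k)=g_k(u_{k+1}-u_k)$.

(c) $g_k\rho_{j_k}\le\Phi(\mathcal N\setminus\{j_k\})$.

**Proof**

(a) This holds by construction.

(b) Start a job in $i=j_k$, and let $Y$ be its first class outside $S_k$. For $m\le k$ we have $V_i^{S_m}=V_i^{S_k}+EV_Y^{S_m}$. By (a),

$$c_i-Ec_Y=g_kV_i^{S_k}. \tag{8}$$

Multiply by the rate of jobs whose first class outside $S_{k+1}$ is $i$.

(c) Cut a route starting at $i$ into excursions, each beginning with a class $i$ service and ending just before the next one or at the exit. Let $e$ be the expected sum of $h$ over an excursion. Let $m$ be the mean number of class $i$ services before leaving $S_k$, and $m_\infty$ their mean total number.

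Then $c_i-Ec_Y\le me$, $V_i^{S_k}\ge m\beta_i$ and $c_i=m_\infty e$. By (8), $g_k\beta_i\le c_i/m_\infty$. Jobs that ever visit $i$ arrive at rate $\lambda_i/m_\infty$, so $\Phi(\mathcal N\setminus\{i\})=c_i\lambda_i/m_\infty\ge g_k\rho_i$. ■

## 5 The formulation and its power

### 5.1 A convex relaxation

Consider the program

$$\underline Z=\min\big\{c'x:\ x,y\ge0,\ \ (2),\ \ (5),\ \text{ and (6) for }S=S_0,\dots,S_{n-1}\big\}. \tag{9}$$

It has $O(n^2)$ variables and $n+1$ nonlinear constraints. These are convex and can be evaluated, with subgradients, in polynomial time.

**Theorem 3 (Performance guarantee)** *Assume (1).*

(a) *Every admissible policy has cost at least $\underline Z$.*

(b) *There is an absolute constant $C$ such that, for every feasible point $(x,y)$ of (9), the policy $\pi$ of Section 6 is admissible and*

$$Z(\pi)\le C\,\frac{\theta(\theta+\kappa)}{\delta^3}\,(c'x+nc_{\max}).$$

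*In particular, for feedforward networks with sequence-independent changeovers and $\max_j\rho_j\le1/2$,*

$$\underline Z\le Z^*\le16C\,(\underline Z+nc_{\max}).$$

Part (a) follows from (2) and Theorems 1 and 2. Part (b) is proved in Section 7.

**Remarks:**

1. The guarantee is purely multiplicative when $\underline Z\ge nc_{\max}$. By (2), $J(1/y)\ge\Phi(\emptyset)\min s_{ij}/\varepsilon$. So this happens once the changeover times are large enough, or once the load is close enough to 1 with $\delta$ bounded below.

2. If $c$ violates (1) but $c\le\hat c\le\omega c$ for some $\hat c$ satisfying (1), the theorem applied to $\hat c$ gives a guarantee for $c$ with an extra factor $\omega$. One can always take $\hat c_j\equiv c_{\max}$.

### 5.2 Comparison with the nonconvex relaxation

We use the notation of BN here, and write (BN-45) and so on for their equations. We read (BN-53) as the second-moment balance from which it is derived. For $j=k$, this means that the Poisson variances $\alpha_j\beta_i$ and $\alpha_js_{ri}$ enter as increments, which corrects the display in the working paper.

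The two relaxations can be combined. In the variables $y_{ij}$, $y_{ij}x^{H_{ij}}$ and $y_{ij}X^{H_{ij}}$, and after (BN-54) is multiplied by $y_{ij}$, all constraints of (BN-45) are linear or semidefinite. The change of variables is reversible where all $y_{ij}>0$. If one feasible point has this property, convex combinations with it show that the infimum is unchanged. Appending these constraints to (9) then gives a convex bound, valid for the policies of BN, that is at least $\max\{\underline Z,\underline Z_{nonconvex}\}$. Theorem 3(b) applies to its feasible points.

The earlier bound alone admits no constant-factor guarantee.

**Proposition 2** *Let $P=0$ and $\alpha_j=c_j=1$. Let all services last $\beta=1/(2n)$ and all changeovers last $s\ge96$. Then $\underline Z_{nonconvex}\le3ns$, whereas $\underline Z\ge n^2s/384$.*

**Proof**

By (2), $J(1/y)=\sum_j1/y_j\ge2n^2s$. Since $\delta\ge1/2$, (5) gives $\underline Z\ge n^2s/192-n/4\ge n^2s/384$.

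For (BN-45), take

$$y_{ij}=\frac1{2n(n-1)s},\qquad x_j^{H_{kl}}=2(n-1)s\,\mathbf 1\{l=j\},$$

$$x^0_j=\frac{2(n-1)s}{n}+\frac s2,\qquad x_j=x_j^{D_i}=x_j^0+\frac{3\beta}2 .$$

Substitution verifies (BN-46) to (BN-52).

For each pair $(j,k)$, (BN-53) prescribes the net outflow at each node of the arc flows $y_{ir}x_{jk}^{H_{ir}}$. The prescribed values sum to $x^0_j-x_j+3\beta/2=0$. For $j=k$ there is a further term $\frac12-1+\frac12=0$. Hence real symmetric matrices $X^{H_{ir}}$ solving (BN-53) exist.

Add the same large multiple of $I+\mathbf 1\mathbf 1'$ to all of them. This preserves (BN-53), by (BN-51), and ensures nonnegativity and (BN-54). The objective value is $nx_j\le3ns$. ■

## 6 Design of the policy

Fix a feasible point $(x,y)$ of (9), and put

$$R=\sum_i\rho_ir_i+\frac12\sum_{i\ne j}s^{(2)}_{ij}y_{ij}.$$

Each of $R$, $M(S)$ and $\sum_{i\notin S}\rho_i^2/2y_i$ is at most $R_S(y)$. By (6) and Proposition 1(a),

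$$\sum_k\nu_k\Big(\frac1{u_k}-1\Big)R_{S_k}(y)\le c'x+\frac12\sum_jc_j. \tag{10}$$

**Time scales.** Let $T_j$ be the power of two with

$$8\theta\kappa/y_j\le T_j<16\theta\kappa/y_j, \tag{11}$$

and let $\bar\rho_i=\sum_{j:T_j=T_i}\rho_j$. For $v\in[u_k,u_{k+1}]$ define

$$\tau_k(v)=\frac{\theta^2R+M(S_k)}{v^2}+\sum_i\frac{\rho_i^2T_i}{\max\{v,\bar\rho_i\}^2}. \tag{12}$$

Each $\tau_k$ is decreasing, and $\tau_{k+1}(u_{k+1})\le\tau_k(u_{k+1})$. Informally, $T_j$ is the delay needed to amortize changeovers and $\tau_k$ is the delay due to congestion.

Each arriving job draws an independent label $U$, uniform on $(0,1]$. Define

$$\Theta_{j_k}(U)=\max\Big\{\frac{T_{j_k}}{\sqrt U},\ \tau_k\big(u_k+U(u_{k+1}-u_k)\big)\Big\},\qquad A_\ell(U)=\{j:\Theta_j(U)\le2^\ell\}. \tag{13}$$

Let $\ell_0$ be the least integer with $A_{\ell_0}(1)\ne\emptyset$.

**Stages.** The route of a job is cut into consecutive, possibly empty, *stages* $\ell=\ell_0,\ell_0+1,\dots$. Stage $\ell$ lasts until the job exits, is in a class outside $A_\ell(U)$, or has made $\kappa$ backward transitions within the stage. Every service belongs to some stage, since $A_\ell(U)=\mathcal N$ for large $\ell$.

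Let $\lambda_{j\ell}$ be the rate of class $j$ services in stage $\ell$. It depends only on routes and labels. Put

$$b_{j\ell}=T_j\Big(\lambda_j\sum_{k\ge\ell}\lambda_{jk}\Big)^{1/2}. \tag{14}$$

**The policy.** The system starts empty and operates as follows.

1. *Tasks.* For each $\ell\ge\ell_0$ and $p\ge1$, a *level $\ell$ task* is released at time $p2^\ell$. It consists of stage $\ell$ of all jobs that arrived in the window $((p-1)2^\ell,p2^\ell]$.

2. *Sweeps.* The task is executed in $\kappa$ sweeps through $\{j:T_j\le2^\ell\}$, each in increasing order of class. At class $j$ the server changes over, unless it is already there. It then gives one service to each job of the task that is in class $j$ and still in stage $\ell$. A job that moves backward waits for the next sweep.

3. *Chunks.* After each such service, a *break* occurs independently with probability $\min\{1,1/b_{j\ell}\}$. A *chunk* consists of the changeover to $j$, if needed, and the services up to the next break or the end of this sweep's work at $j$. Chunks are not interrupted. Whenever the server becomes free, it starts the next chunk of the oldest unfinished task of the lowest level that has one.

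4. *Fillers.* Fix classes $a\ne b$ minimizing $(\bar s_a^{(2)}+\bar s_b^{(2)})/(\bar s_a+\bar s_b)$. If no task is pending, the server performs an uninterrupted *filler*: a changeover to $a$ and then to $b$, or in the opposite order if it is at $a$.

The windows are nested and lower levels have priority. Hence the earlier stages of a task's jobs are complete when the task starts. The policy is therefore well defined, nonanticipative, nonpreemptive and nonidling.

## 7 Performance analysis

We first bound the cost that would result if stage $\ell$ always ended at an age of order $2^\ell$. We then show that the policy achieves this on average.

### 7.1 The cost of the time scales

Let

$$\Omega=J(T)+\sum_kg_k\int_{u_k}^{u_{k+1}}\tau_k(v)\,dv .$$

**Proposition 3** $\ \Omega\lesssim\theta(\theta+\kappa)\,\delta^{-3}(c'x+nc_{\max})$.

**Proof**

Since $g_k=\sum_{m\le k}\nu_m$ and $M(S_k)$ is nonincreasing in $k$, the first term of (12) contributes at most

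$$\sum_m\nu_m(1/u_m-1)\big(\theta^2R+M(S_m)\big).$$

For the term of class $i=j_p$, use $g_k\le g_p+\sum_{p<m\le k}\nu_m$, and note that $m>p$ exactly when $i\notin S_m$. Since $\int_0^\infty\max\{v,\bar\rho_i\}^{-2}dv=2/\bar\rho_i$, this term contributes at most

$$\frac{2g_p\rho_i^2T_i}{\bar\rho_i}+\rho_i^2T_i\sum_{m:\,i\notin S_m}\nu_m(1/u_m-1).$$

Proposition 1(c) gives $g_p\rho_i\le\Phi(\{j:T_j<T_i\})$. Grouping classes by the value of $T_i$, the first summands add up to at most

$$2\sum_{t\in2^{\mathbb Z}}t\,\Phi(\{j:T_j<t\})=4J(T).$$

Now (10) and (11) give

$$\Omega\le5J(T)+(\theta^2+1+32\theta\kappa)\Big(c'x+\frac12\sum_jc_j\Big).$$

Finally $J(T)\le16\theta\kappa J(1/y)$, and (5) applies. ■

Let $\hat h_\ell$ be the sum of $h$ over the stage $\ell$ services of a job, and put $m_\ell=2^\ell\alpha E\hat h_\ell$.

**Proposition 4** $\ \sum_{\ell\ge\ell_0}\big(m_\ell+\sqrt{c_{\max}m_\ell}\,\big)\lesssim\Omega+nc_{\max}$.

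**Proof**

Let $\varphi(t)=E\,\Phi(\{j:\Theta_j(U)\le t\})$. Let $\Phi_\ell$ be $\alpha$ times the expected cost rate of a job at the end of stage $\ell$, with $\Phi_{\ell_0-1}=\Phi(\emptyset)=\varphi(2^{\ell_0-1})$.

A job that ends stage $\ell$ outside $A_\ell(U)$ is at the first class of its route outside that set. Otherwise it has just made $\kappa$ backward transitions. By the definition of $\kappa$, therefore, $\Phi_\ell\le\varphi(2^\ell)+\Phi_{\ell-1}/4$. Since $m_{\ell+1}\le2^{\ell+1}\Phi_\ell$,

$$m_{\ell+1}\le2\sum_{k\le\ell}2^{k-\ell}\cdot2^k\varphi(2^k). \tag{15}$$

For fixed $U$, the second entry of the maximum in (13) is nonincreasing in $k$, so its sublevel sets belong to the chain $(S_k)$. Subadditivity of $\Phi$, (4) and Proposition 1(b) give

$$\varphi(t)\le\sum_p\Delta_p\min\{1,(T_{i_p}/t)^2\}+\sum_kg_k\,\big|\{v\in[u_k,u_{k+1}]:\tau_k(v)>t\}\big| .$$

Cut $[\varepsilon,1]$ at the points $u_k$ and $\bar\rho_i$, which gives at most $2n$ intervals. On such an interval $[v_0,v_0+d]$ we have $\tau_k(v)=a/v^2+b$ for some constants $a,b$. With $t_*=2a/v_0^2$, the part of the interval on which $\tau_k>t$ has length at most

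$$d\,\mathbf 1\{t<2b\}+\min\{d,v_0\}\sqrt{t_*/t}\ \mathbf 1\{t<t_*\}.$$

Moreover $2bd+\min\{d,v_0\}\,t_*\le4\int_{v_0}^{v_0+d}\tau_k$. Consequently, with $\psi(z)=\min\{z^{-1/2},z^{-2}\}$, there are at most $5n$ pairs $(a_p,t_p)$ such that

$$\varphi(t)\le\sum_pa_p\,\psi(t/t_p),\qquad\sum_pa_pt_p\le4\Omega .$$

The sums of $z\psi(z)$ and of $\sqrt{z\psi(z)}$ over any geometric progression of ratio 2 are bounded by absolute constants. By (15), subadditivity of the square root and the Cauchy–Schwarz inequality,

$$\sum_\ell m_\ell\lesssim\Omega,\qquad\sum_\ell\sqrt{m_\ell}\lesssim\sum_p\sqrt{a_pt_p}\lesssim\sqrt{n\Omega}.$$

The result follows from $2\sqrt{nc_{\max}\Omega}\le\Omega+nc_{\max}$. ■

### 7.2 Spare capacity

In this subsection and the next, fix $\ell\ge\ell_0$ and put $t=2^\ell$. Let $z_i=\beta_i\sum_{k>\ell}\lambda_{ik}$ and $w=\varepsilon+\sum_iz_i$. The stages up to $\ell$ then have service load $1-w$. Let $M_\ell$ be $\alpha/2$ times the second moment of a job's total service in these stages.

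**Proposition 5**

(a) $\theta^2R+M_\ell\le tw^2$.

(b) $\sum_iT_i\,\rho_i^{1/2}z_i^{3/2}\le2tw^2$.

**Proof**

(a) Let $k$ be the least index with $\tau_k(u_{k+1})\le t$; it exists because $\ell\ge\ell_0$. Let $U_*$ be the least number in $[0,1]$ for which $v_*=u_k+U_*(u_{k+1}-u_k)$ satisfies $\tau_k(v_*)\le t$.

Then $A_\ell(U)\subseteq S_k$ for all $U$, and $A_\ell(U)\subseteq S_{k+1}$ for $U<U_*$. The stages up to $\ell$ consist of fresh $A_\ell(U)$-work. Hence $M_\ell\le M(S_k)$ and $w\ge(1-U_*)u_k+U_*u_{k+1}=v_*$. Now use the first term of (12).

(b) All class $i$ services of a job with $T_i/\sqrt U>t$ belong to later stages. Thus $z_i\ge\rho_i\min\{1,(T_i/t)^2\}$.

If $T_i\le t$, this gives $T_i\rho_i^{1/2}z_i^{3/2}\le tz_i^2$, and these terms sum to at most $tw^2$.

If $T_i>t$, then $z_i=\rho_i$ and $w\ge\max\{v_*,\bar\rho_i\}$. By the second term of (12), these terms sum to at most $w^2\tau_k(v_*)\le tw^2$. ■

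### 7.3 The backlog of tasks

We use two published inequalities.

- (Kingman (1962).) If $\xi_1,\xi_2,\dots$ are i.i.d. with mean zero and $d>0$, then $E\sup_{p\ge0}(\xi_1+\dots+\xi_p-dp)\le\operatorname{Var}(\xi_1)/2d$.
- (Newman and Wright (1981), Theorem 2.) If $\xi_1,\dots,\xi_m$ are associated, with mean zero and finite variances, then $E(\max_{p\le m}(\xi_1+\dots+\xi_p))^2\le\operatorname{Var}(\xi_1+\dots+\xi_m)$.

Nondecreasing functions of a Poisson process and of further independent variables are associated (Esary, Proschan and Walkup (1967); Last and Penrose (2017), Theorem 20.4). So are their negatives.

Let $N_\ell(s)$ be the number of released and unfinished level $\ell$ tasks at time $s$. Let $F(H)$ be the expected sum of the squared lengths of the fillers begun by time $H$.

**Proposition 6** *For all $H>0$,* $\ E\int_0^HN_\ell(s)\,ds\lesssim H+F(H)/(\theta^2R)$.

**Proof**

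*Step 1: nominal work.* Attach an independent nominal setup to each break, and to each class in each sweep of each task. By quantile coupling, the changeover of any chunk is at most the corresponding nominal setup. The *nominal length* of a task is the sum of its services and nominal setups. It bounds the actual length and does not depend on the schedule.

By (14) and the inequality $(a-b)/\sqrt a\le2(\sqrt a-\sqrt b)$, class $j$ breaks are generated at rate at most $2/T_j$ over all levels. The sweeps add class $j$ setups at rate at most $2\kappa/T_j$. By (11), the total rate is at most $y_j/2\theta$. By (2) and (3),

$$\text{nominal setups have load}\le\varepsilon/2,\quad\text{and their second moments accrue at rate}\le R. \tag{16}$$

*Step 2: fluctuations.* Let *period* $p$ consist of the tasks of level at most $\ell$ released in $((p-1)t,pt]$. These tasks involve only the arrivals in that interval, so the periods are i.i.d. Center each nominal length at its mean. Let $\xi_p$ be the sum of the centered lengths in period $p$. Let $\zeta_p$ be the largest absolute sum over tasks of the period that are consecutive in order of release.

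In stage $k$ a job receives at most $\kappa$ services in each class with $T_j\le2^k$. Given its breaks, the mean total of its nominal setups in stages up to $\ell$ is therefore at most

$$\sum_{k\le\ell}2^k\sum_j\frac{\kappa\bar s_j}{T_j}\le\frac{\varepsilon t}4 .$$

The variance formula for compound Poisson sums, (16) and Proposition 5(a) now give

$$\operatorname{Var}\xi_p\le t\,(4M_\ell+2R+\varepsilon^2t/4)\lesssim t^2w^2 .$$

The nominal lengths are nondecreasing functions of the marked arrival process and of the sweep setups, so they are associated. The Newman–Wright inequality, applied with both signs, gives $E\zeta_p^2\le8\operatorname{Var}\xi_p$.

Put $d=w/12$. For $r\ge1$ define

$$Y_r^+=\sup_{p\ge0}\,(\xi_{r+1}+\dots+\xi_{r+p}+\zeta_{r+p+1}-2dpt),$$

$$Y_r^-=\max_{0\le p\le r}\,(\xi_r+\dots+\xi_{r-p+1}+\zeta_{r-p}-2dpt),$$

where $\zeta_0=0$. Kingman's inequality and the bound $\sum_{p\ge0}E(\zeta_1-dpt)^+\le E\zeta_1+E\zeta_1^2/(2dt)$ yield

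$$EY_r^\pm\lesssim tw. \tag{17}$$

*Step 3: response times.* Call fillers and chunks of level above $\ell$ *low activities*. Let $D_r$ be the time from release to completion of the level $\ell$ task released at $rt$. Let the last low activity begun before $rt$ start at $rt-a$ and have length $Q$. There is one, since the policy begins with a filler. When it starts, no task of level at most $\ell$ is pending.

Suppose that $D_r>mt$ for an integer $m\ge1$. Throughout the open interval $(rt-a,\,rt+mt)$, the server is occupied by that low activity and by tasks of level at most $\ell$ released in the interval. The right endpoint is a release epoch of all these levels, so the interval contains at most $(a+mt)/2^k$ releases of level $k$. By (16), the mean nominal lengths of these tasks sum to at most

$$(1-w+\varepsilon/2)(a+mt)\le(1-w/2)(a+mt).$$

Their centered lengths sum to at most $Y_r^-+Y_r^++2d(a+mt)$. Put $Q_r=(Q-d(a+t))^+$, so that $Q\le Q_r+d(a+mt)$. Combining these bounds gives

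$$\frac w4(a+mt)\le Y_r^-+Y_r^++Q_r .$$

Hence

$$D_r\le t+\frac4w\,(Y_r^-+Y_r^++Q_r).$$

One low activity of length $Q$ contributes at most $\sum_{m\ge1}(Q-dmt)^+\le Q^2/(2dt)$ to $\sum_rQ_r$. Summing over $r\le H/t$ and using (17),

$$E\int_0^HN_\ell(s)\,ds\lesssim H+\frac1{tw^2}\,E\sum Q^2, \tag{18}$$

where the sum runs over the low activities begun by time $H$.

*Step 4: low activities.* Fillers contribute $F(H)$ to $E\sum Q^2$. For chunks, we bound the setup and service parts separately, at the cost of a factor 2. The setups contribute at most $HR$, by (16).

After a class $j$ service in stage $k$, the expected further service in the same chunk is at most $\beta_jb_{jk}$, whatever the length of that service. By (14), the squared service parts contribute at most

$$H\sum_j\sum_{k>\ell}\lambda_{jk}\big(\beta_j^{(2)}+2\beta_j^2b_{jk}\big)\le2H\Big(R+\sum_jT_j\rho_j^{1/2}z_j^{3/2}\Big).$$

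By Proposition 5, the chunks contribute $\lesssim Htw^2$ in all, and $tw^2\ge\theta^2R$. Substitute in (18). ■

### 7.4 Proof of Theorem 3(b)

Given the history, the cost rate of a job equals the expected sum of $h$ over its unfinished services. At time $s$, the unfinished stage $\ell$ services belong to jobs from the current level $\ell$ window and from the $N_\ell(s)$ windows just before it.

The sums of $\hat h_\ell$ over the jobs of different windows are i.i.d. with mean $m_\ell$. From any point of a route, the expected remaining sum of $h$ is at most $c_{\max}$. Hence $E\hat h_\ell^2\le2c_{\max}E\hat h_\ell$, and the window sums have variance at most $2c_{\max}m_\ell$.

Put $e_\ell=\sqrt{c_{\max}m_\ell}$. Apply Kingman's inequality with drift $e_\ell$ to the windows counted backward from $s$. This requires no independence between the window sums and $N_\ell(s)$, and gives

$$E\,c'L(s)\le\sum_\ell\Big[(m_\ell+e_\ell)\big(EN_\ell(s)+1\big)+e_\ell\Big].$$

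By Propositions 4 and 6,

$$\frac1HE\int_0^Hc'L(s)\,ds\lesssim(\Omega+nc_{\max})\Big(1+\frac{F(H)}{H\theta^2R}\Big). \tag{19}$$

It remains to bound $F(H)$, which is finite because changeovers have positive means. Averaging over pairs of classes with weights $y_{ij}$, and using (2) and (3), we get

$$\frac{\bar s^{(2)}_a+\bar s_b^{(2)}}{\bar s_a+\bar s_b}\le\frac{\sum_jy_j\bar s_j^{(2)}}{\sum_jy_j\bar s_j}\le\frac{2\theta R}{\varepsilon}.$$

From any starting class, a filler has mean at least $(\bar s_a+\bar s_b)/\theta$ and second moment at most $2(\bar s^{(2)}_a+\bar s^{(2)}_b)$. The last filler extends past $H$ by at most $\sqrt{F(H)}$ in expectation. Therefore

$$F(H)\le\frac{4\theta^2R}{\varepsilon}\Big(E[\text{time in }[0,H]\text{ not spent serving}]+\sqrt{F(H)}\Big). \tag{20}$$

In particular $F(H)=O(H)$. By (19) and $c>0$, the policy is stable, and so admissible.

The expected time not spent serving is then $\varepsilon H+o(H)$, and (20) gives $\limsup F(H)/H\le4\theta^2R$. Thus $Z(\pi)\lesssim\Omega+nc_{\max}$. Proposition 3 completes the proof. ■

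## 8 Sequence-dependent changeover times

The factor in Theorem 3 is polynomial in $\theta$. We show that some power of $\theta$ is unavoidable for any efficiently computable bound.

We use the following theorem of Feige and Kilian (1998). For every $\eta>0$, unless NP $\subseteq$ ZPP, no polynomial-time algorithm distinguishes $N$-vertex graphs of chromatic number at most $N^\eta$ from those of independence number at most $N^\eta$. Reductions from coloring were used for deterministic shop scheduling by Mastrolilli and Svensson (2011).

**Theorem 4 (Hardness)** *Let $0<\eta<1/3$. Unless NP $\subseteq$ ZPP, no polynomial-time algorithm computes a number $Z$ with*

$$Z\le Z^*\le n^{1/3-\eta}(Z+n).$$

*This holds even for disjoint tandem lines with unit costs, deterministic times, total load $1/2$ and $\theta\le n^2$.*

**Proof**

After adding a vertex adjacent to all others, we may assume that the graph has no isolated vertex, with $k=2N^\eta$ in place of $N^\eta$.

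Create a class $(p,e,v)$ for each *round* $p\in\{1,\dots,N\}$, each edge $e$ and each endpoint $v$ of $e$. Thus $n\le N^3$. The *position* of this class is $(p,e)$, and positions are ordered lexicographically.

The classes of vertex $v$, in order of position, form a tandem line with arrival rate $n$, so that $\alpha=Nn$. Every service lasts $1/(2n^2)$. A changeover lasts $1/n$ if it leads to a strictly later position, and 1 otherwise.

*Small chromatic number.* The classes of the vertices of one color have distinct positions, and can be visited in increasing order. Taking the colors in turn gives a cycle with total changeover time $s\le k+1$. In each cycle, serve to completion the jobs that were present at its start.

The length of a cycle is $s$ plus the work that arrived in the preceding cycle. In equilibrium, the cycle length $C$ therefore has mean $2s$ and variance $O(s)$. The jobs that arrive in a cycle of length $C$ leave by the end of the next one, so their expected total sojourn time is at most

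$$\alpha C^2/2+\alpha C(s+C/2)+C/2 .$$

Hence $Z^*=O(\alpha k)$.

*Small independence number.* Let $D=N/(8k)$, with $N$ large, and consider an interval $[t-D,t]$ under any policy. The unit changeovers split the services performed in it into at most $D+1$ *runs*. A run contains at most one of the two classes at any position. For each run and round, the vertices whose classes in that round are all served in the run therefore form an independent set.

If a job is served from start to finish within the interval, at least $N-D\ge N/2$ of its rounds each lie in a single run. The number of lines with such a job is thus at most

$$\frac{(D+1)Nk}{N/2}\le\frac N2 .$$

In each of the other lines, all arrivals of the interval are still present at time $t$. The number of arrivals to a line is Poisson with mean $\mu=nD\ge4$. As in the proof of Theorem 1,

$$E|L(t)|\ge\frac{N\mu}2-\frac{N\sqrt\mu}2\ge\frac{N\mu}4 .$$

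Hence $Z^*\ge\alpha N/(32k)$.

A number $Z$ as in the statement is $O(\alpha N^\eta)$ in the first case and at least $\alpha N^{2\eta}/64-\alpha$ in the second. It separates the two cases for large $N$. ■

## 9 Conclusions

When service does not increase expected cost rates, a small convex program estimates the optimal cost of a feedforward network with sequence-independent changeovers and no class load above $1/2$. The error is an absolute constant factor and an additive $O(nc_{\max})$. The guarantee extends to general single-station networks through $\theta$, $\kappa$ and $\delta$, and Theorem 4 shows that a polynomial dependence on $\theta$ is necessary unless NP $\subseteq$ ZPP.

The constant in our proof is large, and we have not tried to reduce it. We do not know whether the additive term, or the dependence on $\kappa$ and $\delta$, can be removed. Costs that increase steeply along routes also remain open.
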